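# How Many Sample Averages Does a Heavy-Tailed Renewal Function Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The peaks-over-threshold (POT) estimator of the renewal function at time $t$ reduces the observations below $t$ to two sample averages. We determine how much can be gained from $k$ averages of arbitrary functions, even when the distribution above $t$ is known exactly. The laws considered have a density component and a given Pareto tail of index $\xi\in(1/2,1)$, up to a relative remainder of order $x^{-\delta}$, where $\gamma=1/\xi+\delta<2$. For $C\le k\le t/C$, the smallest worst-case approximation error has order $t^{3-2\gamma}k^{-7/2}$, up to an additive term $O(t^{1-1/\xi})$. Thus a bounded number of averages suffices only when $\gamma>3/2$. Otherwise the error can be made to vanish if and only if $k/t^{(6-4\gamma)/7}\to\infty$. When $\gamma<3/2$, choosing the averages sequentially changes the exponent $7/2$ to $4$. If also $\delta>0$, no estimator based on the exceedances and a fixed number of truncated power sums is consistent for all these laws, however slowly the horizon grows.

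**Keywords**—Renewal function, heavy tails, peaks over threshold, lower bounds, Kolmogorov widths.

## I. INTRODUCTION AND MOTIVATION

Renewal functions give the expected number of claims, failures or packets up to a planning horizon. For long horizons they are often estimated by inserting a few sample averages into an asymptotic formula. Such averages are cheap to record and can be pooled across data sets. This paper asks how many of them are needed.

Let $X_1,X_2,\dots$ be i.i.d. non-negative random variables with distribution function (df) $F$, tail $\bar F=1-F$ and finite mean $\mu$. The renewal function is
$$H_F(t)=\sum_{j\ge1}\mathbb P(X_1+\dots+X_j\le t).$$
If $F$ is non-arithmetic with finite variance, its first two moments determine $H_F(t)$ up to $o(1)$ (Feller [5]). For infinite variance, Sgibnev [13] obtained
$$H_F(t)-\frac t\mu\sim\frac1{\mu^2}\Big(\tfrac12\mathbb E(X_1\wedge t)^2+t\,\mathbb E(X_1-t)_+\Big).\tag{1}$$

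Bebbington, Davydov and Zitikis [2] based an empirical estimator on (1). Necir, Rassoul and Meraghni [10] and Rassoul [12] proposed POT versions. In [12] the threshold equals the horizon $t_n$. The exceedances are fitted by a generalized Pareto law, and the other observations enter only through their sum and their sum of squares. Theorem 1 of [12] asserts that the absolute error tends to zero in probability when
$$\bar F(x)=cx^{-1/\xi}\big(1+x^{-\delta}L(x)\big),\qquad \tfrac12<\xi<1,\quad\delta>0,\tag{2}$$
and $t_n=O(n^{\vartheta\xi/4})$ with $\vartheta<1$. Here $L$ is slowly varying and locally bounded, and $x^{-\delta}L(x)$ is eventually non-increasing.

The closest earlier result that we know is due to Doney [3]. He showed that for $\xi>2/3$ the remainder in (1) is regularly varying with the positive index $3-2/\xi$. This concerns one formula. It leaves open whether the remainder can be removed by using the tail parameters, higher moments, or better-chosen averages.

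We show that when $1/\xi+\delta<3/2$ no bounded number of averages can remove it, and we find the exact number required. In this range Theorem 1 of [12] fails, whatever method is used to fit the tail. The lower bounds concern estimators built from few averages. They do not restrict estimators that use the whole sample, such as those of Frees [6] and Grübel and Pitts [8].

Section II gives the assumptions and Section III the results. Section IV evaluates the exponents in some examples, and Section V contains the proofs.

## II. MAIN ASSUMPTIONS, NOTATIONS, AND TOOLS

### A. Distribution functions

Fix $c>0$, $\xi\in(1/2,1)$ and $\delta\ge0$. Put
$$\alpha=1/\xi,\qquad\gamma=\alpha+\delta,$$
and assume throughout that $\gamma<2$. Let $x_0=\max(2,4c)$ and fix $A\ge(1+c)x_0^2$. Let $\Pi$ be the measure with density $c\alpha x^{-\alpha-1}$ on $(1,\infty)$. The class $\mathcal F$ consists of the laws $F$ on $[0,\infty)$ such that
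$$F(dx)\ge A^{-1}dx\ \text{ on }[1,2],\qquad |F-\Pi|(x,\infty)\le Ax^{-\gamma}\ \text{ for }x\ge1.\tag{3}$$
Here $|\cdot|$ denotes the total variation measure.

The first condition is a uniform version of non-arithmeticity. The second holds, for some $A$, under the hypotheses of [12] with $L$ bounded. When $\delta=0$ it holds for every $F$ with $\bar F(x)\le(A-c)x^{-\alpha}$, so no Pareto shape is then required.

For $\delta>0$, we call $F\in\mathcal F$ *admissible* if it has a density and satisfies (2) on $[x_0,\infty)$, with $L(x)\to1$ and $x^{-\delta}L(x)$ non-increasing. Admissible laws meet all the hypotheses of [12, Theorem 1].

The letter $C$ denotes positive constants that depend only on $\alpha,\gamma,c,A$ and may change from line to line.

### B. Formulas with $k$ averages

For a bounded Borel function $\varphi$ on $[0,t]$, write $F\varphi=\int_{[0,t]}\varphi\,dF$. Let $F^{>t}$ be the restriction of $F$ to $(t,\infty)$. A *formula with $k$ averages* is a map
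$$T(F)=\Psi\big(F\varphi_1,\dots,F\varphi_k;\,F^{>t}\big).\tag{4}$$
The functions $\Psi,\varphi_1,\dots,\varphi_k$ are non-random but otherwise arbitrary. They may depend on $t$ and on the parameters of $\mathcal F$. The argument $F^{>t}$ represents a perfect tail fit. The approximation (1) is a formula with two averages.

A formula is *sequential* if each $\varphi_j$ may depend on $F^{>t}$ and on $F\varphi_1,\dots,F\varphi_{j-1}$. We put
$$e_k(t)=\inf_T\sup_{F\in\mathcal F}|T(F)-H_F(t)|,$$
where the infimum is over (4), and we define $e_k^{\rm seq}(t)$ likewise over sequential formulas. This is the worst-case setting of information-based complexity [14].

### C. Three classical theorems

*Paley–Wiener* (see [7, Ch. 2]). Suppose that $f\in L^1(0,\infty)$ and that its Laplace transform satisfies $1+\hat f(s)\ne0$ for $\operatorname{Re}s\ge0$. Then the unit mass at $0$ plus $f(x)dx$ has a convolution inverse among the finite measures on $[0,\infty)$.

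*Kashin* ([9]; see also [11, Ch. VII]). Let $(r,q)=(4,1)$ or $(2,2)$. For every $m\ge1$ there is a space of continuous functions on $[0,1]$, of dimension at most $m+r$ and containing the polynomials of degree less than $r$, with the following property. The uniform distance to this space from any $u$ in the Sobolev space $W_q^r$ is at most
$$Cm^{-r+1/q-1/2}\|u^{(r)}\|_{L^q}.\tag{5}$$

*Prokhorov* (see [1, Theorem 2.2]). Consider i.i.d. random vectors with finite nonsingular covariance. If some partial sum has a density, then the central limit theorem holds in total variation.

## III. THE MAIN RESULTS AND A NEW ESTIMATOR

**Theorem 1:** There is a constant $C$ such that
$$e_k(t)\ge C^{-1}t^{3-2\gamma}k^{-7/2}\qquad\text{for }1\le k\le t/C,$$
$$e_k(t)\le C\big(t^{3-2\gamma}k^{-7/2}+t^{1-\alpha}\big)\qquad\text{for }k\ge C,\ t\ge2.$$

Hence a fixed number of averages gives a vanishing error when $\gamma>3/2$. When $\gamma\le3/2$, as $t\to\infty$,
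$$e_{k(t)}(t)\to0\iff k(t)/t^{\kappa}\to\infty,\qquad\text{where }\kappa=\frac{6-4\gamma}{7}.\tag{6}$$

**Theorem 2:** Let $\gamma<3/2$. Then both bounds of Theorem 1 hold for $e_k^{\rm seq}(t)$, with $k^{-4}$ in place of $k^{-7/2}$. In the upper bound only the last function needs to depend on the earlier averages.

Proposition 9 below constructs a constant $K$ and a space $V$ of Lipschitz functions on $[0,t]$ that vanish at $t$, with $\dim V\le k$. For a signed measure $Q$ put
$$\|Q\|_V=\sup\{|Qv|:\ v\in V,\ \|v'\|_\infty\le Kt\}.$$
With $F_n$ the empirical df, we define
$$\widehat H_n(t)=\inf_{G\in\mathcal F}\big\{H_G(t)+\|F_n-G\|_V\big\}.\tag{7}$$
This is modelled on McShane's extension formula. It is a Lipschitz function of at most $k$ sample averages, and it uses the parameters of $\mathcal F$.

**Theorem 3:** For $k\ge C$, $t\ge2$ and $n\ge1$,
$$\sup_{F\in\mathcal F}\mathbb E_F|\widehat H_n(t)-H_F(t)|\le C\Big(\frac{t^{2-\alpha/2}}{\sqrt n}+t^{3-2\gamma}k^{-7/2}+t^{1-\alpha}\Big).$$

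Thus (7) is uniformly consistent if $t_n\to\infty$, $t_n=o(n^{1/(4-\alpha)})$, $k\ge C$ and $k/t_n^\kappa\to\infty$. This covers all the horizons considered in [12].

With fewer averages, consistency fails already at a single law. Some regularity of the estimator has to be assumed, because one real sum recorded with infinite precision can encode a whole histogram.

**Theorem 4:** Let $\delta>0$ and $\gamma<3/2$. For each $t$, let $T_t$ be a formula (4) with $k(t)\ge1$ averages and Borel $\Psi$, where $\liminf_{t\to\infty}k(t)/t^\kappa=0$. Let the estimators $\widetilde H_n(t)$ converge in probability to $T_t(F)$ for each fixed $t$ and each admissible $F$. Then there is an admissible $F$ with the following property. For every sequence $\tau_n\to\infty$ there are horizons $t_n\to\infty$, with $t_n\le\tau_n$ eventually, such that
$$|\widetilde H_n(t_n)-H_F(t_n)|\to\infty\quad\text{in probability.}$$

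For power sums no regularity is needed. A *POT estimator of order $k$* at $t$ is any measurable function of the exceedances $(X_i1_{\{X_i>t\}})_{i\le n}$ and of the sums $\sum_{i\le n}X_i^l1_{\{X_i\le t\}}$, $1\le l\le k$. The estimator of [12] has order $2$.

**Theorem 5:** Fix $k\ge1$.

(a) There is $a_k>0$, depending only on $k$ and $\mathcal F$, such that for all $t\ge Ck$, all $n\ge1$ and every POT estimator $\widetilde H$ of order $k$,
$$\sup_{F\in\mathcal F}\mathbb P_F\big(|\widetilde H-H_F(t)|\ge a_kt^{3-2\gamma}\big)\ge a_k.$$

(b) Let $\delta>0$. For every sequence $t_n\to\infty$ and all POT estimators $\widetilde H_n$ of order $k$ at $t_n$, there is an admissible $F$ such that
$$\limsup_{n\to\infty}\mathbb P_F\big(|\widetilde H_n-H_F(t_n)|\ge t_n^{3-2\gamma}(\log t_n)^{-3}\big)>0.$$

For $\gamma<3/2$, part (b) contradicts [12, Theorem 1] along every sequence $t_n\to\infty$ allowed there.

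## IV. EXAMPLES

Table I lists the powers of $t$ given by Theorems 1 and 2. It includes the indices $\xi=2/3$ and $\xi=3/4$ simulated in [12].

TABLE I. EXPONENTS OF $t$

| $\xi$ | $\delta$ | Error for fixed large $k$ | Threshold for $k$ | Sequential threshold |
|---|---|---|---|---|
| 2/3 | 0 | 0 | 0 | not covered |
| 3/4 | 1/12 | 1/6 | 1/21 | 1/24 |
| 3/4 | 0 | 1/3 | 2/21 | 1/12 |
| 9/10 | 0 | 7/9 | 2/9 | 7/36 |

The first row is the boundary case, where $k$ must tend to infinity but may do so arbitrarily slowly. Since $\kappa<2/7$, about $t^{2/7}$ averages suffice for every class $\mathcal F$.

## V. PROOFS

Put $\beta=\alpha-1$ and $b=\gamma-1$, so that $0<\beta\le b<1$. Powers and inverses of measures refer to convolution. We write $\mathbf 1$ for the unit mass at $0$ and $\lambda$ for Lebesgue measure on $[0,\infty)$. A function $f$ is identified with the measure $f(x)dx$, so $\lambda*m$ is the function $x\mapsto m[0,x]$.

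The renewal measure $U_F=\sum_{j\ge0}F^j$ satisfies $U_F[0,t]=1+H_F(t)$ and
$$U_F-U_G=U_F*U_G*(F-G).\tag{8}$$

Let $\mathcal M$ be the Banach algebra of finite signed measures on $[0,\infty)$. For $0<a<1$, let $\mathcal M_a$ consist of those $m$ for which
$$[m]_a=\|m\|+\sup_{x>0}x^a|m|(x,\infty)<\infty.$$
For $a\in\{\beta,b\}$ we have $[m*m']_a\le C[m]_a[m']_a$ and
$$\int\min(1,y/x)\,|m|(dy)\le C[m]_a\,x^{-a}.\tag{9}$$
If $m\in\mathcal M_a$ is invertible in $\mathcal M$, then
$$[m^{-1}]_a\le\|m^{-1}\|+C\|m^{-1}\|^2[m]_a.\tag{10}$$
Indeed, $m\mapsto m_s=e^{-sy}m(dy)$ is a contractive homomorphism, so $\|m^{-1}-(m^{-1})_s\|\le\|m^{-1}\|^2\|m-m_s\|$. The left side is at least $(1-e^{-1})|m^{-1}|(1/s,\infty)$, and (9) bounds the right side.

The next proposition is a uniform version of a standard factorization. For the Banach algebra method behind it, see Essén [4] and Grübel and Pitts [8].

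**Proposition 6:** For $F\in\mathcal F$ we have $U_F=(\mathbf 1+\lambda)*E_F$, where $E_F$ is the inverse of $D_F=\mathbf 1-F+\bar F$. The total mass of $E_F$ is $1/\mu_F\in[C^{-1},C]$, and $[E_F]_\beta\le C$.

*Proof:* We have $D_F=(\mathbf 1-F)*(\mathbf 1+\lambda)$ and $[D_F]_\beta\le C$. The transform of $D_F$ equals $\mu_F\in[1/A,C]$ at $s=0$ and $(1-\hat F(s))(1+1/s)$ elsewhere. Since $F$ has a density component, it has no zero in $\operatorname{Re}s\ge0$.

Put $F_\circ=F-A^{-1}1_{[1,2]}$, so that $\|(\mathbf 1-F_\circ)^{-1}\|=A$. Then
$$D_F=(\mathbf 1-F_\circ)*(\mathbf 1+f_F),\qquad f_F=(\mathbf 1-F_\circ)^{-1}*(\bar F-A^{-1}1_{[1,2]})\in L^1.$$
By the Paley–Wiener theorem, $\mathbf 1+f_F$ is invertible.

The class $\mathcal F$ is tight and weakly closed, hence compact. Along a weakly convergent sequence in $\mathcal F$, the tails converge in $L^1$ by dominated convergence. The positive measures $(\mathbf 1-F_\circ)^{-1}$ converge weakly, so their convolutions with a fixed $L^1$ function converge in $L^1$. Thus $F\mapsto f_F$ is continuous into $L^1$. Inversion is continuous, so $\sup_{\mathcal F}\|E_F\|<\infty$. Now apply (10). ∎

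### A. Lower bounds

Let $F_0$ have tail $cx^{-\alpha}+cx^{-\gamma}$ for $x\ge x_0$. Its remaining mass, which is at least $1/2$, is spread uniformly on $[1,2]$. For $t\ge3x_0$, let $\Lambda_t$ be the uniform law on $J_t=[2t/5,3t/5]$. A *perturbation at $t$* is a measure
$$p\,(Q-\Lambda_t),\qquad p=\eta t^{-\gamma},\quad0<\eta\le\eta_0,$$
where $Q$ is a probability law with a density on $J_t$. We take $\eta_0=\min(1,c/5)$ if $\delta=0$, and $\eta_0=\min(1,c\delta/10)$ otherwise.

Add to $F_0$ finitely or infinitely many perturbations, at horizons $s_r$ with $s_{r+1}\ge3s_r$ and with parameters $\eta_r$. *The resulting law $F$ lies in $\mathcal F$.* Indeed, on $J_t$ the density of $F_0-\Pi$ is at least $ct^{-\gamma-1}$, and that of $p\Lambda_t$ is $5\eta t^{-\gamma-1}$. So $F-\Pi\ge0$ beyond $x_0$. Also $\bar F-\bar F_0$ vanishes off the windows, and its modulus on $J_t$ is at most $p$. This gives (3).

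*If $\delta>0$ and $\eta_r\to0$, then $F$ is admissible.* The bound on $\bar F-\bar F_0$ gives $L\to1$. Monotonicity of $x^{-\delta}L(x)$ means $F'(x)\ge\alpha\bar F(x)/x$ almost everywhere. For $F_0$ the difference of the two sides is $c\delta x^{-\gamma-1}$. A perturbation lowers it by at most $10\eta t^{-\gamma-1}$ on $J_t$.

Let $G\in\mathcal F$, and let $G+\Delta$ be a probability law with $\Delta$ supported in $J_t$. Then $\Delta^3$ vanishes on $[0,t]$. Iterating (8) gives the exact identity
$$H_{G+\Delta}(t)=H_G(t)+(U_G^2*\Delta)[0,t]+B(\Delta,\Delta),\tag{11}$$
where $B(\nu,\nu')=(U_G^3*\nu*\nu')[0,t]$. We now show that $B$ pairs each small bump in $J_t$ with its mirror image about $t/2$.

Fix a smooth even function $g\not\equiv0$, supported in $(-\frac12,\frac12)$, with $|g''|\le\frac14$. For an integer $M$ and $1\le j\le M$ put
$$h=\frac t{5M},\qquad x_j=\frac{2t}5+\Big(j-\frac12\Big)h,\qquad\psi_j(x)=\frac1h\,g''\Big(\frac{x-x_j}h\Big).$$
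The $\psi_j$ have disjoint supports in $J_t$, total mass zero, and norm at most $1/4$. Define the matrix $\Gamma_{ij}=h^{-3}B(\psi_i,\psi_{M+1-j})$.

Let $R=g*g$ and $R_h=R+3R'/h+3R''/h^2+R'''/h^3$. We have $t-x_i-x_{M+1-j}=(j-i)h$ and
$$\lambda*U_G^3=(\lambda^4+3\lambda^3+3\lambda^2+\lambda)*E_G^3.$$
Therefore
$$\Gamma_{ij}=\int R_h(j-i-z/h)\,E_G^3(dz).$$
The function $R$ is supported in $(-1,1)$, and $R(0)=\int g^2>0$. For $h\ge1$,
$$\sum_{l\in\mathbb Z}|R_h(l-z/h)-R(l)|\le C\big(h^{-1}+\min(1,z/h)\big).$$
By (9) and Proposition 6, all absolute row and column sums of $\Gamma-\mu_G^{-3}R(0)I$ are at most $Ch^{-\beta}$. Hence, in the Euclidean operator norm and uniformly in $G\in\mathcal F$,
$$\|\Gamma-\mu_G^{-3}R(0)I\|\le Ch^{-\beta}.\tag{12}$$

For $\theta\in\mathbb R^M$, write $\psi_\theta=\sum_j\theta_j\psi_{M+1-j}$, and let $|\theta|$ be the Euclidean norm. The trace and extreme-point arguments used below are standard in the theory of widths [11].

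**Proposition 7:** Let $1\le k\le t/C$, and let $\varphi_1,\dots,\varphi_k$ be given. There are four laws $Q_{\sigma\sigma'}\ge\Lambda_t/2$, indexed by $\sigma,\sigma'=\pm1$, with densities on $J_t$, such that $Q_{\sigma+}\varphi_l=Q_{\sigma-}\varphi_l$ for all $\sigma$ and $l$. Moreover, for every $G\in\mathcal F$ that agrees with $F_0$ on $J_t$, the laws $F_{\sigma\sigma'}=G+p(Q_{\sigma\sigma'}-\Lambda_t)$ satisfy
$$\sum_{\sigma,\sigma'}\sigma\sigma'H_{F_{\sigma\sigma'}}(t)\ge4d,\qquad d=C^{-1}\eta^2t^{3-2\gamma}k^{-7/2}.\tag{13}$$

*Proof:* Take $M=2k$. The vectors $\theta$ with $\psi_\theta\varphi_l=0$ for all $l$ form a subspace of dimension at least $M/2$. The orthogonal projection onto it therefore has a diagonal entry, say the $i$th, of size at least $1/2$. Projecting the $i$th basis vector and rescaling gives a vector $\theta$ in the subspace with $|\theta|=M^{-1/2}$ and $\theta_i\ge|\theta|/\sqrt2$.

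Then $\sum_j|\theta_j|\le1$. When $t/k$ is large, (12) gives $(\Gamma\theta)_i\ge C^{-1}M^{-1/2}$. Set
$$Q_{\sigma\sigma'}=\big(1-\|\psi_i\|-\|\psi_\theta\|\big)\Lambda_t+|\psi_i|+|\psi_\theta|+\sigma\psi_i+\sigma'\psi_\theta.$$
These laws do not depend on $G$, they dominate $\Lambda_t/2$, and their averages do not depend on $\sigma'$. By (11), the sum in (13) equals
$$8p^2B(\psi_i,\psi_\theta)=8p^2h^3(\Gamma\theta)_i.\qquad∎$$

*Proof of the lower bound in Theorem 1:* Take $G=F_0$ and $\eta=\eta_0$. A formula (4) has the same value at $F_{\sigma+}$ and $F_{\sigma-}$, so $\sum\sigma\sigma'T(F_{\sigma\sigma'})=0$. By (13), its error is at least $d$ at one of the four laws. ∎

*Proof of the lower bound in Theorem 2:* Let $\varphi_1,\dots,\varphi_k$ be the functions that the sequential formula chooses at $F_0$. Take $M=4k$. The vectors with $\theta_j=\theta_{M+1-j}$ and $\psi_\theta\varphi_l=0$ for all $j,l$ form a subspace of dimension at least $k$. An extreme point $\theta$ of its intersection with $[-1,1]^M$ has at least $k$ coordinates equal to $\pm1$. So $|\theta|^2\ge k$.

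The measures $\Lambda_t\pm\psi_\theta/M$ are probability laws. Hence $F_\pm=F_0\pm p\psi_\theta/M$ lie in $\mathcal F$, where we take $\eta=\eta_0$. By induction, the formula chooses the same functions and sees the same averages at $F_0$, $F_+$ and $F_-$. On the other hand, (11) and (12) give
$$H_{F_+}(t)+H_{F_-}(t)-2H_{F_0}(t)=2p^2M^{-2}h^3\,\theta^{\mathsf T}\Gamma\theta\ge C^{-1}t^{3-2\gamma}k^{-4}.\qquad∎$$

*Proof of Theorem 4:* Choose large horizons $s_r$ with $s_{r+1}\ge3s_r$ and $k(s_r)/s_r^\kappa\to0$. Let $\eta_r\to0$ so slowly that the numbers $d_r$ in (13) tend to infinity. Add to $F_0$, at every $s_r$, the perturbation of Proposition 7 for the formula $T_{s_r}$, with independent uniform signs. Every realization $F$ is admissible.

Condition on all the signs except the $r$th pair. The argument for Theorem 1 shows that
$$|T_{s_r}(F)-H_F(s_r)|\ge d_r$$
with probability at least $1/4$. By the reverse Fatou lemma, some realization satisfies this for infinitely many $r$. Fix that realization and pass to the subsequence.

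Choose increasing integers $n_r$ such that, for all $n\ge n_r$,
$$\tau_n\ge s_r\quad\text{and}\quad\mathbb P_F\big(|\widetilde H_n(s_r)-T_{s_r}(F)|>1\big)\le1/r.$$
Then take $t_n=s_r$ for $n_r\le n<n_{r+1}$. ∎

*Proof of Theorem 5:* Apply Proposition 7 to the $2k$ functions $(x/t)^l$, $1\le l\le2k$. The construction commutes with scaling. So if $X$ has law $Q_{\sigma\sigma'}$, the law of $Z=((X/t)^l)_{l\le k}$ does not depend on $t$.

The mean and covariance of $Z$ do not depend on $\sigma'$, and the covariance is nonsingular. A sum of $k$ copies of $Z$ has a density, because the relevant Jacobian is a multiple of a Vandermonde determinant. By Prokhorov's theorem, the total variation distance between the sums of $N$ copies under $\sigma'=+1$ and under $\sigma'=-1$ tends to $0$. For each $N$ it is at most $1-2^{-N}$, since $Q_{\sigma\sigma'}\ge\Lambda_t/2$. Hence it is at most $1-\varepsilon_k$ for all $N\ge0$ and both $\sigma$, where $\varepsilon_k>0$.

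Write $F_{\sigma\sigma'}=(G-p\Lambda_t)+pQ_{\sigma\sigma'}$. Couple samples from $F_{\sigma+}$ and $F_{\sigma-}$ by using the same component labels and the same observations from the first component. Couple the power sums of the remaining observations optimally. None of these observations exceeds $t$. So the two values of $\widetilde H$ agree with probability at least $\varepsilon_k$, for every $n$.

By (13), $|H_{F_{\sigma+}}(t)-H_{F_{\sigma-}}(t)|\ge2d$ for some $\sigma$. Therefore
$$\frac14\sum_{\sigma,\sigma'}\mathbb P_{F_{\sigma\sigma'}}\big(|\widetilde H-H_{F_{\sigma\sigma'}}(t)|\ge d\big)\ge\frac{\varepsilon_k}4.\tag{14}$$
Taking $G=F_0$ and $\eta=\eta_0$ proves (a).

For (b), choose a subsequence $s_r=t_{n_r}$ with $s_1$ large and $s_{r+1}\ge3s_r$. Put $\eta_r=1/\log s_r$, and form a random admissible $F$ as in the preceding proof. By (14), the quantities
$$\mathbb P_F\big(|\widetilde H_{n_r}-H_F(s_r)|\ge d_r\big)$$
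have expectation at least $\varepsilon_k/4$ over the signs. By the reverse Fatou lemma, their upper limit is at least $\varepsilon_k/4$ for some realization. Finally, $d_r\ge s_r^{3-2\gamma}(\log s_r)^{-3}$ for large $r$. ∎

### B. Upper bounds

Let $F,G\in\mathcal F$, $\Delta=F-G$ and $W(x)=(U_F*U_G)[0,x]$. By (8) and (3),
$$H_F(t)-H_G(t)=\int_{[0,t]}W(t-y)\,\Delta(dy),\qquad|\Delta|[y,\infty)\le C(1+y)^{-\gamma}.\tag{15}$$
We shall approximate all the kernels $W$ from one space of small dimension. Let $j_0$ be the least integer with $j_0\beta\ge b$.

**Proposition 8:** There is a smooth function $\widetilde W$ on $[0,\infty)$ with
$$\widetilde W(0)=0,\qquad|\widetilde W'(x)|\le C(1+x),\qquad|W(x)-\widetilde W(x)|\le C(1+x)^{-\beta}.$$
It can be written, with coefficients $z_j$ depending on $F$ and $G$, as
$$\widetilde W(x)=\sum_{1\le j<j_0}z_j(1+x)^{2-j\beta}+w(x),\qquad\int_x^\infty|w^{(4)}|\le C(1+x)^{-\gamma}.\tag{16}$$

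*Proof:* Put $E=E_F*E_G$. By Proposition 6, $W=q*E$ with $q(x)=1+2x+x^2/2$ on $[0,\infty)$. Let $\tilde q$ be smooth on $\mathbb R$, zero on $(-\infty,0]$, and equal to $q$ on $[1,\infty)$. Then $\widetilde W=\tilde q*E$ has the first three properties, because $[E]_\beta\le C$. Also $\widetilde W^{(4)}=\omega'*E$, where $\omega=\tilde q'''$ is smooth and supported in $[0,1]$. It remains to prove (16).

*Step 1: an algebra.* For $0<a<1$ let $P_a=\mathbf 1-\pi_a$, where
$$\pi_a(x)=\frac{\sin\pi a}{\pi}\int_0^1e^{-ux}\Big(\frac u{1-u}\Big)^adu.$$
A beta integral shows that $P_a$ has transform $(s/(1+s))^a$. The function $\pi_a$ is a decreasing probability density, and $\pi_a(x)=c_ax^{-1-a}+O(x^{-2-a})$ with $c_a>0$. Put $P_0=\mathbf 1$.

For $y\le x/2$, the difference between $P_a$ and its shift by $y$ has variation $\int_{x-y}^x\pi_a\le2y/x$ on $(x,\infty)$. For every $y$ this variation is at most $4$. So (9) gives
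$$[P_a*m-m[0,\infty)P_a]_b\le C[m]_b\qquad(m\in\mathcal M_b).\tag{17}$$

Let $P=P_\beta$. Since $P_b\in\mathcal M_b$ has mass zero, (17) shows that $P^{j_0}=P_{j_0\beta-b}*P_b$ lies in $\mathcal M_b$. Hence
$$\mathcal B=\Big\{\sum_{0\le j<j_0}P^j*m_j:\ m_j\in\mathcal M_b\Big\}$$
is an algebra containing $P$. In the rest of this proof, every membership in $\mathcal M_b$ or $\mathcal B$ holds with norms $[\cdot]_b$ bounded uniformly in $F$ and $G$.

Write $\partial m$ for the measure $x\,m(dx)$. By (3), the measures $F$, $\bar F+(c/c_\beta)P$ and $\partial F+(c\alpha/c_\beta)P$ lie in $\mathcal M_b$. In particular $\bar F$ and $\partial F$ lie in $\mathcal B$.

*Step 2: $E_F\in\mathcal B$.* Let $S=(c/c_\beta)P*\Lambda$, where $\Lambda$ is uniform on a fixed long interval. Since $P$ has mass zero, the interval can be chosen so that $\|S\|\,\|E_F\|\le1/4$ for all $F\in\mathcal F$.

By (17), $m=D_F+S$ lies in $\mathcal M_b$. It is invertible, with $\|m^{-1}\|\le\frac43\|E_F\|$, so $m^{-1}\in\mathcal M_b$ by (10). The measure $Y=S*m^{-1}\in\mathcal B$ satisfies $\|Y\|\le1/3$ and $Y^{j_0}\in\mathcal M_b$. Using (10) again, we get
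$$E_F=m^{-1}*(\mathbf 1-Y^{j_0})^{-1}*\sum_{0\le j<j_0}Y^j\in\mathcal B.$$

*Step 3: the fourth derivative.* The map $\partial$ is a derivation on the locally finite measures on $[0,\infty)$. Thus $\partial E_F=-E_F^2*\partial D_F$, and
$$\partial(\omega'*E)=(\partial\omega')*E-E*\big(E_F*\omega'*\partial D_F+E_G*\omega'*\partial D_G\big).$$
Since $x\bar F(x)=(\lambda*(\bar F-\partial F))(x)$, we have
$$\omega'*\partial D_F=-\omega'*\partial F+\omega*(\bar F-\partial F)\in\mathcal B,$$
and likewise for $G$. Hence $x\widetilde W^{(4)}(x)$ belongs to $\mathcal B$.

By (17), on $(1,\infty)$ this function is a combination of the $\pi_{j\beta}$, $1\le j<j_0$, with bounded coefficients, plus an element of $\mathcal M_b$. Divide by $x$. The last part then has variation $O(x^{-1-b})=O(x^{-\gamma})$ on $(x,\infty)$. Each $\pi_{j\beta}(x)/x$ equals a multiple of the fourth derivative of $(1+x)^{2-j\beta}$, up to $O(x^{-3})$. Since $\gamma<2$ and $|\widetilde W^{(4)}|\le C$, this proves (16). ∎

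**Proposition 9:** There is a constant $K$ with the following property. For $k\ge C$ and $t\ge2$, there is a space $V$ of Lipschitz functions on $[0,t]$ vanishing at $t$, with $\dim V\le k$, such that for all $F,G\in\mathcal F$,
$$|H_F(t)-H_G(t)|\le\|F-G\|_V+\rho,\qquad\rho=C\big(t^{3-2\gamma}k^{-7/2}+t^{-\beta}\big).$$

*Proof:* We first add a derivative bound to (5). There are spaces $V_m$ of Lipschitz functions on $[0,1]$, of dimension at most $Cm$, such that every $u\in C^4[0,1]$ has an approximant $v\in V_m$ that equals $u$ at $0$ and $1$ and satisfies
$$\|u-v\|_\infty\le Cm^{-7/2}\|u^{(4)}\|_1,\qquad\|u'-v'\|_\infty\le C\|u^{(4)}\|_1.\tag{18}$$
To see this, include the cubics in $V_m$, subtract a Taylor cubic from $u$, and normalize so that $\|u^{(4)}\|_1=1$. Then $|u'|\le1$ and $|u''|\le1$. Replace Kashin's approximant by its piecewise linear interpolant on the mesh $m^{-2}$. The error grows by at most $m^{-4}$, and the slopes are at most $1+Cm^{2-7/2}$. Finally add an affine function to match the endpoints.

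We distribute the dimension over dyadic blocks, as in Maiorov's discretization method (see [11]). For $m\ge2$ put
$$\ell_i=2^{-i}t,\qquad m_i=\lceil2^{-i/4}m\rceil,\qquad N=\lceil4\log_2m\rceil.$$
Cover $[0,t]$ by the intervals $I_i=[\ell_{i+1},\ell_i]$ and $t-I_i$ for $1\le i<N$, together with two end intervals of length $\ell=\ell_N$.

Let $V_0$ consist of the continuous functions that are cubic on the end intervals and lie in a rescaled copy of $V_{m_i}$ on each $I_i$ and $t-I_i$. Let $V$ consist of the functions vanishing at $t$ in the span of $V_0$ and of $(1+t-y)^{2-j\beta}$, $1\le j<j_0$. Then $\dim V\le Cm$, so we may take $m$ proportional to $k$.

We approximate $u(y)=w(t-y)$ by a function $v_0\in V_0$ that agrees with $u$ at all the endpoints.

*Inner intervals.* On $I=I_i$ and on $I=t-I_i$, (15) and (16) give
$$|\Delta|(I)\int_I|u^{(4)}|\le C\ell_i^{-\gamma}t^{-\gamma},\qquad\int_I|u^{(4)}|\le C\ell_i^{-\gamma}.$$
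By (18), these intervals contribute to $\int|u-v_0|\,d|\Delta|$ at most
$$C\sum_i\ell_i^{3-\gamma}t^{-\gamma}m_i^{-7/2}\le Ct^{3-2\gamma}m^{-7/2}\sum_i2^{-i(3-\gamma-7/8)}.$$
The series converges because $\gamma<2$. Also $|u'-v_0'|\le C\ell_i^{2-\gamma}$ on these intervals.

*Left end.* Take the Taylor cubic of $u$ at $0$, plus the multiple of $y^3$ that matches $u(\ell)$. The error is at most $Cy^3t^{-\gamma}$, and its derivative is at most $C\ell^2t^{-\gamma}$. By (15), the contribution is at most $C\ell^{3-\gamma}t^{-\gamma}$.

*Right end.* Take the Taylor cubic of $u$ at $t-\ell$, plus the multiple of $y-t+\ell$ that matches $u(t)$. The error is at most $C\int_0^\ell z^3|w^{(4)}(z)|\,dz\le C\ell^{3-\gamma}$. Its derivative is at most $C\int_0^\ell z^2|w^{(4)}(z)|\,dz\le C\ell^{2-\gamma}$. The contribution is again at most $C\ell^{3-\gamma}t^{-\gamma}$.

Since $\ell\le tm^{-4}$, the two ends contribute $O(t^{3-2\gamma}m^{-4})$.

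Now put $v(y)=\widetilde W(t-y)-u(y)+v_0(y)$. Then $v\in V$, and $\|v'\|_\infty\le Kt$ for a constant $K$. Replacing $W$ by $\widetilde W$ in (15) costs at most
$$C\int_{[0,t]}(1+t-y)^{-\beta}|\Delta|(dy)\le Ct^{-\beta}.$$
Hence $|H_F(t)-H_G(t)-\Delta v|\le\rho$. ∎

*Proof of Theorem 3 and of the upper bound in Theorem 1:* For a probability law $Q$, put
$$T(Q)=\inf_{G\in\mathcal F}\{H_G(t)+\|Q-G\|_V\}.$$
This is a formula with at most $k$ averages. Let $F\in\mathcal F$. The choice $G=F$ bounds $T(Q)$ from above. Proposition 9 and the triangle inequality bound it from below. Together they give
$$|T(Q)-H_F(t)|\le\rho+\|Q-F\|_V.$$
Taking $Q=F$ completes the proof of Theorem 1.

For $Q=F_n$, integration by parts gives $\|F_n-F\|_V\le Kt\int_0^t|F_n(y)-F(y)|\,dy$. Its expectation is at most
$$Kt\int_0^t\sqrt{\bar F(y)/n}\,dy\le Ct^{2-\alpha/2}n^{-1/2}.\qquad∎$$

*Proof of the upper bound in Theorem 2:* Put $\epsilon=3/2-\gamma>0$. For $m\ge2$, now let
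$$m_i=\lceil2^{-i\epsilon/4}m\rceil,\qquad N=\lceil(2/\epsilon)\log_2m\rceil.$$
On each $I_i=(\ell_{i+1},\ell_i]$, $0\le i<N$, record the integrals of a basis of the rescaled Kashin space with $(r,q)=(2,2)$ and parameter $m_i$. On $[0,\ell_N]$ record the integrals of $1$ and $y$. This uses at most $Cm$ averages, so $m$ can again be proportional to $k$.

Using only these values, choose a law $G\in\mathcal F$ that reproduces them. Record one more average, that of $\varphi(y)=U_G^2[0,t-y]$, and put $T(F)=H_G(t)+F\varphi-G\varphi$. With $\Delta=F-G$, (8) gives
$$H_F(t)-T(F)=(U_F*U_G^2*\Delta^2)[0,t].$$
Let $\Delta_1=\lambda*\Delta$ and $\Delta_2=\lambda^2*\Delta$. By Proposition 6, the last quantity is the value at $t$ of
$$E_F*E_G^2*\big(\Delta_2*\Delta_2+3\Delta_2*\Delta_1+3\Delta_1*\Delta_1+\Delta_1*\Delta\big).\tag{19}$$

The measure $\Delta$ annihilates affine functions on each piece of the partition, so $\Delta_2(t)=0$. By (15), $|\Delta_1(x)|\le C(1+x)^{-\gamma}$. It follows that $|\Delta_2(x)|\le C(1+x)^{1-\gamma}$ on $[0,t]$.

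Convolution with an element of $\mathcal M_\beta$ preserves a bound $C(1+x)^{-\beta}$ on $[0,t]$, as one sees by splitting at $x/2$. The measures $\Delta$, $\Delta_1$ and $E_F*E_G^2$ are bounded in $\mathcal M_\beta$. So the last three terms of (19) contribute $O(t^{-\beta})$. By the Cauchy–Schwarz inequality, the first term contributes at most $C\|\Delta_2\|_{L^2[0,t]}^2$.

For $\zeta\in L^2(I_i)$, the function $u(y)=\int_{I_i}(x-y)_+\zeta(x)\,dx$ satisfies $u''=\zeta$ on $I_i$, and
$$\int_{I_i}\zeta(x)\Delta_2(x)\,dx=\int_{I_i}u\,d\Delta.$$
Subtract from $u$ its Kashin approximant, which $\Delta$ annihilates. Then (5) yields
$$\|\Delta_2\|_{L^2(I_i)}\le C\ell_i^{3/2}m_i^{-2}|\Delta|(I_i)\le Ct^\epsilon m^{-2}2^{-i\epsilon/2}.$$
The pointwise bound on $\Delta_2$ gives $\|\Delta_2\|_{L^2[0,\ell_N]}\le C\ell_N^\epsilon\le Ct^\epsilon m^{-2}$. Summing over the pieces, we obtain $\|\Delta_2\|_{L^2[0,t]}^2\le Ct^{3-2\gamma}m^{-4}$, as required. ∎

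## REFERENCES

[1] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, 2016; arXiv:1407.0896.

[2] M. Bebbington, Y. Davydov and R. Zitikis, "Estimating the renewal function when the second moment is infinite," *Stochastic Models*, vol. 23, pp. 27–48, 2007.

[3] R. Doney, "The remainder in the renewal theorem," *Electron. Commun. Probab.*, vol. 25, no. 5, pp. 1–8, 2020.

[4] M. Essén, "Banach algebra methods in renewal theory," *J. Analyse Math.*, vol. 26, pp. 303–336, 1973.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[6] E. W. Frees, "Nonparametric renewal function estimation," *Ann. Statist.*, vol. 14, pp. 1366–1378, 1986.

[7] G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[8] R. Grübel and S. M. Pitts, "Nonparametric estimation in renewal theory I: the empirical renewal function," *Ann. Statist.*, vol. 21, pp. 1431–1451, 1993.

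[9] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.*, vol. 11, pp. 317–333, 1977.

[10] A. Necir, A. Rassoul and D. Meraghni, "POT-based estimation of the renewal function of interoccurrence times of heavy-tailed risks," *J. Probab. Stat.*, Article ID 965672, 2010.

[11] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

[12] A. Rassoul, "Estimating of the renewal function with heavy-tailed claims," *Int. J. Math. Comput. Sci.* (WASET), vol. 6, no. 2, 2012; publications.waset.org/11435.

[13] M. S. Sgibnev, "Renewal theorem in the case of an infinite variance," *Siberian Math. J.*, vol. 22, pp. 787–796, 1981.

[14] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.
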